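\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\by}{\mathbf y}
\newcommand{\br}{\mathbf r}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{On the Curvature Spectrum of Consistency Distillation\\ for Diffusion Models}
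\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distilled diffusion models have been observed to memorize less than their teachers. Jiang and Zou explain this in a random feature model, through a small-step formula for the curvature of the one-step consistency loss. In their formula the curvature is isotropic outside a subspace of the data dimension. We determine the exact high-dimensional law of this curvature, jointly with that of the teacher. The result holds for every step size, for Gaussian data with general covariance, and for converged, early-stopped and ridge-regularized teachers, and it assumes no Gaussian equivalence. It shows that the earlier formula is incorrect at leading order: the supposedly isotropic block carries a Marchenko--Pastur bulk generated by the individual training samples. We then decide when the proposed spectral filtering takes place. For wide converged teachers and small steps, distillation multiplies the ratio of memorization to generalization curvature by an explicit function of the noise level $t$. This factor vanishes as $t\to0$, but exceeds one for every admissible activation once $t>\frac12\log\frac54$.
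\end{abstract}

\section{Introduction}

A diffusion model trained on finitely many samples can either generalize or reproduce its training set. In a random feature neural network (RFNN), the two behaviors are visible in the curvature $U$ of the score matching loss. Its large eigenvalues belong to directions shared by all samples, and a lower bulk belongs to sample-specific directions \cite{bonnaire}.

In practice a trained model is often compressed by consistency distillation \cite{song}. Jiang and Zou \cite{jz} found experimentally that this second stage reduces memorization, and proposed an explanation based on the curvature $U_{\rm cd}$ of the one-step consistency loss. For isotropic data, a converged teacher and step size $\eta\to0$, their main result \cite[Theorem 5.3]{jz} states that
\begin{equation}\label{eq:jz}
\eta^{-2}U_{\rm cd}=a^2\,(S-\mu^2SU^{-1}S)+\beta' I ,
\end{equation}
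where $S$ is the Gram matrix of the first layer and $a,\mu,\beta'$ are scalars. According to \eqref{eq:jz}, the loss treats all directions in $\ker S$ alike, although this is essentially where the teacher's memorization modes lie.

The derivation of \eqref{eq:jz} averages over the first layer while holding the teacher's step fixed \cite[Lemma 5.1]{jz}. In the definition of $U_{\rm cd}$, however, the first layer is frozen. Moreover the step depends on that layer, and on the very samples at which it is evaluated. We therefore ask:
\begin{center}
\emph{What is the curvature of consistency distillation, and when does it filter memorization?}
\end{center}
Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{The exact curvature.} We construct an explicit Gaussian model with the same limiting joint law as $(S,U,U_{\rm cd})$ (Theorem~\ref{thm:main}). It covers finite steps, anisotropic data and all teachers along the training path.
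\item \textbf{Distillation has its own memorization bulk.} On $\ker S$ the spectrum is a shifted Marchenko--Pastur law. As a consequence, no choice of scalars makes \eqref{eq:jz} true (Corollary~\ref{cor:bulk}).
\item \textbf{A sharp criterion for filtering.} In the wide limit we compute the share of curvature on memorization directions in closed form (Theorem~\ref{thm:filter}). The mechanism proposed in \cite{jz} holds at small noise and is reversed at larger noise.
\end{itemize}

\section{Related Work}

\paragraph{Memorization in Solvable Diffusion Models.}
George, Veiga and Macris \cite{george} computed learning curves for RFNN score matching. Bonnaire et al.\ \cite{bonnaire} identified the two bulks of $U$, and the matrix $U_*$ below is their Gaussian equivalent. More recent work treats the kernel regime \cite{lazy,urfin} and conditional models \cite{kim}. All of these concern the teacher. To our knowledge, \cite{jz} is the only earlier analysis of $U_{\rm cd}$. We take from it the model, the idea of spectral filtering, and the idea of measuring filtering by a share of the non-isotropic curvature.

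\paragraph{Gaussian Equivalence.}
Replacing an entrywise nonlinearity by a linear term plus independent noise is well understood when the weights are independent of the data \cite{pw,llc,fw}. Speicher and Wendel \cite{sw} prove such a principle for symmetric orthogonally invariant matrices; see \cite{denoise} for an extension. Schr\"oder et al.\ \cite{schroder} use Wiener chaos to linearize population covariances of networks with correlated layers. These results do not cover $U_{\rm cd}$, in which the activation is applied a second time, after a layer fitted to the same data and features. Our proof borrows the concentration approach of \cite{llc}, the leave-one-out method \cite{elk}, and the idea behind second-order Poincar\'e inequalities \cite{chatterjee}.

\section{Definitions and Preliminaries}

\subsection{Score Matching with Random Features}

Fix a diffusion time $t>0$ and put $\alpha=e^{-t}$, $\Delta=1-\alpha^2$. The samples $\bx_1,\dots,\bx_n\sim\mathcal N(0,\Sigma)$ are the columns of $X\in\R^{d\times n}$, and the first layer $W\in\R^{p\times d}$ is standard Gaussian. We let $d\to\infty$ with $p/d\to\psi_p$ and $n/d\to\psi_n$. The activation $\sigma$ is centered and has two bounded derivatives; $\tanh$ is an example. The precise assumptions, which hold throughout, are in Appendix~\ref{app:ass}. Set
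\[
B=W/\sqrt d,\qquad S=BB^\top,\qquad S_\Sigma=B\Sigma B^\top,\qquad G=\alpha BX .
\]
A noisy sample is $\bx=\alpha\bx_\nu+\sqrt\Delta\,\xi$ with $\xi\sim\mathcal N(0,I_d)$, and we write $\hE=\frac1n\sum_\nu\E_\xi$. Its features are
\[
\bh=\bh(\bx)=\sigma(\bg),\qquad \bg=B\bx=\bu+\be,\qquad \bu=\alpha B\bx_\nu,\qquad \be=\sqrt\Delta\,B\xi .
\]
With $U=\hE[\bh\bh^\top]$ and $V=\hE[\bh\xi^\top]$, we consider teacher scores
\[
\mathbf s_f(\bx)=-\Delta^{-1/2}\,V^\top f(U)\,\bh(\bx),\qquad f:(0,\infty)\to\R\ \text{continuous}.
\]
The converged teacher of \cite{jz} is $f(\lambda)=1/\lambda$. Gradient flow from zero, run for rescaled time $\mathsf t$ with ridge $\lambda_0\ge0$, gives $f(\lambda)=(1-e^{-\mathsf t(\lambda+\lambda_0)})/(\lambda+\lambda_0)$. Gaussian integration by parts gives $V=\sqrt\Delta\,DB$ with $D=\diag(\hE\,\sigma'(\bg))$. Hence
\begin{equation}\label{eq:y}
\by:=-B\,\mathbf s_f(\bx)=SDf(U)\,\bh .
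\end{equation}

\subsection{One-step Consistency Distillation}

An Euler step of the teacher's probability flow maps $\bx$ to $\widehat\bx=\bx+\eta(\bx+\mathbf s_f(\bx))$. We allow either sign of $\eta$. A student $A\bh(\cdot)/\sqrt p$ has consistency loss $\frac1p\Tr(AU_{\rm cd}A^\top)$, where $U_{\rm cd}$ is the second moment of $\bh(\widehat\bx)-\bh(\bx)$ under $\hE$. Thus $U_{\rm cd}=\eta^2K$ with
\[
K=\hE\big[F_\eta(\bg,\by)F_\eta(\bg,\by)^\top\big],\qquad
F_\eta(g,y)=\frac{\sigma(g+\eta(g-y))-\sigma(g)}{\eta}.
\]
We define $K$ at $\eta=0$ through $F_0(g,y)=\sigma'(g)(g-y)$.

\section{Theoretical Analysis}

We first describe what one neuron sees during a teacher step, and then pass to the whole matrix.

\subsection{The Teacher Step at One Neuron}

Let $u\sim\mathcal N(0,\alpha^2)$, $e\sim\mathcal N(0,\Delta)$ and $Z_1,Z_2\sim\mathcal N(0,1)$ be independent scalars, and put $g=u+e$. Write $\sigma=\sum_{k\ge1}\hat\sigma_k\mathsf H_k$ in orthonormal Hermite polynomials, and let $\mu=\hat\sigma_1=\E\sigma'(g)$. The nonlinear part of $\sigma$ has a sample component and a noise component:
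\[
\bar\sigma(u)=\E_e\,\sigma(u+e),\qquad
\bar\chi(u)=\bar\sigma(u)-\mu u,\qquad
\tilde\chi(u,e)=\sigma(u+e)-\bar\sigma(u)-\mu e .
\]
The variables $1,u,\bar\chi,e,\tilde\chi$ are orthogonal, and
\[
v^2:=\E\bar\chi^2=\sum_{k\ge2}\alpha^{2k}\hat\sigma_k^2>0,\qquad
s^2:=\E\tilde\chi^2=\sum_{k\ge2}(1-\alpha^{2k})\hat\sigma_k^2>0 .
\]
Let $\Omega,\Omega'\in\R^{p\times n}$ be standard Gaussian, independent of each other and of $(W,X)$. The Gaussian model of the teacher is
\[
H_*=\mu G+v\Omega,\qquad T=\mu^2\Delta S+s^2I,\qquad U_*=\tfrac1nH_*H_*^\top+T,\qquad M_*=\mu Sf(U_*).
\]
For a matrix $A$ built from these ingredients, $\tau(A)$ denotes the limit of $\frac1p\Tr A$. It exists and is deterministic by asymptotic freeness (Appendix~\ref{app:ass}). Define
\begin{equation}\label{eq:ab}
\begin{aligned}
a_1&=\alpha^{-2}\,\tau(M_*H_*G^\top/n), & b_1&=\mu\,\tau(M_*S),\\
a_2&=v^{-1}\,\tau(M_*H_*\Omega^\top/n), & b_2&=\tau(M_*),\\
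a_3^2&=\tau(M_*H_*H_*^\top M_*^\top/n)-\alpha^2a_1^2-v^2a_2^2,\qquad & b_3^2&=\tau(M_*TM_*^\top)-\Delta b_1^2-s^2b_2^2 .
\end{aligned}
\end{equation}
The last line is nonnegative by Bessel's inequality, and we take $a_3,b_3\ge0$. Finally put
\begin{equation}\label{eq:scalar}
\bar y=a_1u+a_2\bar\chi+a_3Z_1,\qquad \tilde y=b_1e+b_2\tilde\chi+b_3Z_2,\qquad y=\bar y+\tilde y .
\end{equation}

\begin{lemma}[Law of the teacher step]\label{lem:scalar}
Given $(W,X)$, draw $i$ and $\nu$ uniformly and $\xi\sim\mathcal N(0,I_d)$. The law of $(\bu_i,\be_i,\by_i)$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(u,e,y)$. The proof is in Appendices~\ref{app:cavity} and~\ref{app:main}.
\end{lemma}

The terms $a_2\bar\chi$ and $b_2\tilde\chi$ are the feedback of a neuron on itself through the trained layer, a reaction term of Onsager type. They make the step non-Gaussian, and they are lost if the step is treated as independent of $W$.

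\subsection{Spectral Structure of the Curvature}

Let $F=F_\eta(g,y)$ and $c=\E\,\partial_yF_\eta(g,y)=-\E\,\sigma'(g+\eta(g-y))$. Projecting $F-cy$ orthogonally onto $1,u,\bar\chi,e,\tilde\chi$ defines numbers $c_0,\dots,c_4$ and a residual $r$:
\begin{equation}\label{eq:proj}
F=cy+c_0+c_1u+c_2\bar\chi+c_3e+c_4\tilde\chi+r(u,e,y).
\end{equation}
Split the variance of $r$ into $\bar\theta^2=\E\big[\E[r\mid u,Z_1]^2\big]$ and $\tilde\theta^2=\E r^2-\bar\theta^2$.

\begin{theorem}[Curvature of consistency distillation]\label{thm:main}
Let the step size converge to any $\eta\in\R$, including $\eta=0$, at any rate. Put $\Phi=c_1G+c_2v\Omega+cM_*H_*+\bar\theta\,\Omega'$ and
\begin{equation}\label{eq:main}
K_*=\tfrac1n\Phi\Phi^\top+\Delta\,(c_3I+c\mu M_*)S(c_3I+c\mu M_*)^\top+s^2(c_4I+cM_*)(c_4I+cM_*)^\top+\tilde\theta^2I .
\end{equation}
For every noncommutative polynomial $Q$, and every continuous $\varphi:[0,\infty)\to\R$ with a finite limit at infinity,
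\[
\tfrac1p\Tr Q\big(S,S_\Sigma,U,\varphi(K)\big)\longrightarrow\tau\Big(Q\big(S,S_\Sigma,U_*,\varphi(K_*)\big)\Big)\quad\text{in probability.}
\]
In particular, $K$ and $K_*$ have the same deterministic limiting spectral distribution $\rho_{\rm cd}$. The proof is in Appendix~\ref{app:main}.
\end{theorem}

Because the limit is joint, it also determines the overlaps between the spectral subspaces of teacher and student. To read off its consequences, let $\psi_p>1$, let $P$ be the projector onto $\ker S$, and set
\[
\beta=c_4^2s^2+\tilde\theta^2,\qquad w^2=c_2^2v^2+\bar\theta^2,\qquad \gamma=(\psi_p-1)/\psi_n .
\]

\begin{corollary}[The memorization bulk]\label{cor:bulk}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The spectral distribution of $PKP$ on $\ker S$ converges to the image, under $\lambda\mapsto\beta+w^2\lambda$, of the Marchenko--Pastur law with mean $1$ and variance $\gamma$.
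\item $\rho_{\rm cd}(\{\beta\})\ge1-(\psi_n+2)/\psi_p$. If $\gamma>1$, then $\rho_{\rm cd}\big([\beta+w^2(\sqrt\gamma-1)^2,\infty)\big)\ge\psi_n/\psi_p$.
\item Let $f(\lambda)=1/\lambda$. Then $w^2>0$ at $\eta=0$. If $\sigma$ is bounded and $\sigma'>0$, then $w^2>0$ for every $\eta$.
\end{enumerate}
The proof is in Appendix~\ref{app:bulk}.
\end{corollary}

The right side of \eqref{eq:jz} is a multiple of the identity on $\ker S$. By (i) and (iii), \eqref{eq:jz} therefore fails for all values of its scalars, even if one allows errors of rank $o(p)$ and errors of Frobenius norm $o(\sqrt p)$. Take the numerical setting of \cite{jz}, where $\sigma=\tanh$, $\Sigma=I$, $\psi_p=32$ and $\psi_n=4$. Formula \eqref{eq:jz} predicts an atom of mass at least $31/32$. The true atom has mass between $26/32$ and $28/32$.

\subsection{A Criterion for Spectral Filtering}

Memorization directions thus receive non-isotropic curvature, and it remains to compare their share with the one they have in the teacher. The isotropic levels are $\beta$ for the student and $s^2$ for the teacher, so we define
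\[
\mathrm{Share}(K)=\frac{\tau(P(K_*-\beta I))}{\tau(K_*-\beta I)},\qquad
\mathrm{Share}(U)=\frac{\tau(P(U_*-s^2I))}{\tau(U_*-s^2I)} .
\]
By Theorem~\ref{thm:main}, these are the limits of the same ratios for $U$ and for $K$ with its eigenvalues capped at a large constant. Formula \eqref{eq:jz} would give the student a share of zero.

\begin{theorem}[When distillation filters]\label{thm:filter}
Let $f(\lambda)=1/\lambda$ and $\eta=0$. As $\psi_p\to\infty$,
\[
w^2\to\sum_{k\ge2}k^2\alpha^{2k}\hat\sigma_k^2,\qquad
\beta\to\sum_{k\ge2}\Big(\frac{k\alpha^2}{\Delta}-k^2\alpha^{2k}\Big)\hat\sigma_k^2,
\]
and, whatever $\psi_n$ and $\Sigma$ are,
\[
\mathrm{Share}(U)\to\frac{v^2}{v^2+\mu^2},\qquad
\mathrm{Share}(K)\to\frac{\mathcal R(t)\,v^2}{\mathcal R(t)\,v^2+\mu^2},\qquad
\mathcal R(t)=(e^{2t}-1)\frac{\sum_{k\ge2}k^2e^{-2kt}\hat\sigma_k^2}{\sum_{k\ge2}e^{-2kt}\hat\sigma_k^2}.
\]
The shares have the same limits if $P$ is replaced by the projector onto the $p-d$ lowest eigenvectors of $U_*$, provided $\psi_n\to\infty$ after $\psi_p\to\infty$. The proof is in Appendix~\ref{app:filter}.
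\end{theorem}

In this limit, distillation lowers the memorization share if and only if $\mathcal R(t)<1$. Let $k_0$ be the least $k\ge2$ with $\hat\sigma_k\ne0$. Let $k_1^2=\sum_{k\ge2}k^2\hat\sigma_k^2/\sum_{k\ge2}\hat\sigma_k^2$, which is finite because $\sigma''$ is bounded. Since $e^{-2kt}$ decreases in $k$,
\[
k_0^2\,(e^{2t}-1)\le\mathcal R(t)\le k_1^2\,(e^{2t}-1).
\]
Filtering therefore holds for $t<\frac12\log(1+k_1^{-2})$, and $\mathcal R(t)\sim2k_1^2t$ as $t\to0$. Memorization curvature is amplified for every activation when $t>\frac12\log\frac54\approx0.112$, and for every odd activation when $t>\frac12\log\frac{10}9\approx0.053$.

\section{Conclusion and Discussion}

We have determined the limiting curvature of one-step consistency distillation in the RFNN model. It has a sample-specific bulk, whose relative weight in the wide limit is small at low noise and larger than the teacher's at moderate noise. The correction concerns the theorem of \cite{jz} and has no bearing on the validity of their experiments.

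We prove Gaussian equivalence where \cite{jz} assumes it, and for this we require Gaussian data and bounded derivatives of $\sigma$. Our results do not control $o(p)$ outlying eigenvalues. As in \cite{jz}, they describe the curvature at one noise level. Relating it to the samples generated by a student trained across noise levels remains open.

\appendix
\section{Proofs}

\subsection{Assumptions}\label{app:ass}

\begin{assumption}[Data and features]
We have $\psi_p,\psi_n\in(0,\infty)$ and $X=\Sigma^{1/2}Z$, where $W$ and $Z$ are independent standard Gaussian matrices. The matrix $\Sigma$ has bounded norm and trace $d$, and its spectral distribution converges.
\end{assumption}

\begin{assumption}[Activation]
Call a function \emph{smooth} if it is $C^2$ with bounded first and second derivatives. The activation $\sigma$ is smooth and not affine, with $\E\sigma(g)=0$ and $\mu\neq0$.
\end{assumption}

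\paragraph{Conventions.}
Constants $C$ do not depend on $d$, and w.h.p.\ means with probability tending to one. The norm $\|\cdot\|$ is Euclidean or operator, and $\epsilon=d^{-2/5}$. For matrices or vectors, $A\approx A'$ means $\|A-A'\|_F=o(\sqrt p)$, in probability if they are random. Scalar functions act entrywise.

We use the following standard facts. Here $z,z'$ are independent standard Gaussian vectors and $z_\rho=\rho z+\sqrt{1-\rho^2}\,z'$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item $\Cov(\phi_1(z),\phi_2(z))=\int_0^1\E[\nabla\phi_1(z)\cdot\nabla\phi_2(z_\rho)]\,d\rho$ for Lipschitz $C^1$ functions.
\item $\Var\phi(z)\le\E\|\nabla\phi(z)\|^2$. Hence a vector-valued $L$-Lipschitz $\phi$ has $\|\Cov\phi\|\le L^2$. Cauchy--Schwarz, applied row by row, then gives $\|\Cov(Y,\phi)\|_F^2\le L^2\E\|Y\|^2$ for every random vector $Y$. In particular, two such maps satisfy $\|\Cov\phi_1-\Cov\phi_2\|_F^2\le4L^2\E\|\phi_1-\phi_2\|^2$.
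\item A real $L$-Lipschitz $\phi$ has $\mathbb P(|\phi-\E\phi|>x)\le2e^{-x^2/2L^2}$. By a net argument, a $p\times n$ matrix function that is $C$-Lipschitz in Frobenius norm lies within $C'\sqrt d$ of its mean in operator norm, outside an event of exponentially small probability.
\item If $q_1,\dots,q_n$ are identically distributed, $\max_\nu|q_\nu|\le C$ w.h.p., and $q_1\to0$ in probability, then $\frac1n\sum_\nu q_\nu\to0$ in probability.
\item Normalized traces of polynomials in independent normalized GOE matrices, and in bounded deterministic symmetric matrices with a joint limit law, converge in probability to constants \cite[Theorem 5.4.5]{agz}.
\end{enumerate}
The limits $\tau(\cdot)$ exist by (F5): realize $W,Z,\Omega,\Omega'$ as blocks of independent GOE matrices, and approximate continuous functions by polynomials.

\subsection{A Priori Estimates}

Write $\bar\bh=\bar\sigma(\bu)=\mu\bu+\bar\bchi$ and $\tilde\bh=\bh-\bar\bh=\mu\be+\tilde\bchi$, with a subscript $\nu$ when the sample matters. Let
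\[
\bar H=\bar\sigma(G),\qquad U_0=\tfrac1n\bar H\bar H^\top+T,\qquad U_-=U_0-\tfrac1n\bar\bh_1\bar\bh_1^\top .
\]
Until Step 5 of Appendix~\ref{app:main} we fix a polynomial $q$, take $f=q$ in the Gaussian model, and replace \eqref{eq:y} by
\begin{equation}\label{eq:poly}
M=\mu Sq(U_0),\qquad \bar\by=M\bar\bh,\qquad\tilde\by=M\tilde\bh,\qquad\by=\bar\by+\tilde\by .
\end{equation}

\begin{lemma}\label{lem:apriori}
Each of the following holds w.h.p.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|B\|\le C$, $\|G\|+\|\bar H\|\le C\sqrt d$, and $\max_\nu\|\E_\xi\tilde\bh_\nu\|\le C$.
\item For a fixed polynomial $Q$ in $S,S_\Sigma,U_-$, all entries of $Q-m_QI$ are $O(\epsilon)$. Here $m_Q$ is bounded and deterministic, and $m_S=m_{S_\Sigma}=1$. For fixed $k$, $\bar\bh_1^\top U_0^k\bar\bh_1/n$ is within $\epsilon$ of a bounded deterministic number.
\item For Lipschitz $\phi:\R^2\to\R$ there is a deterministic $\kappa_\phi$ with $\|\phi(G,M\bar H)-\kappa_\phi\one\one^\top\|\le C\sqrt d$.
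\item $C^{-1}I\preceq U\preceq CI$ and $\|D-\mu I\|=o(1)$.
\end{enumerate}
The deterministic numbers may depend on $d$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the Frobenius projection onto the operator norm ball of radius $C\sqrt d$. It is $1$-Lipschitz and commutes with row and column permutations. Replace $W,Z$ by $\Pi W,\Pi Z$, which changes them with exponentially small probability. Then $G$ and $\bar H$ are $C$-Lipschitz in $(W,Z)$.

By symmetry $\E\bar H=\kappa\one\one^\top$. Before truncation, $G_{11}$ is Gaussian given $\bx_1$, with standard deviation $\alpha\|\bx_1\|/\sqrt d$, and this is within $O(d^{-1/2})$ of $\alpha$ in $L^1$. Since $\E\bar\sigma(u)=0$, we get $\kappa=O(d^{-1/2})$, and (F3) bounds $\|\bar H\|$. Also $\|\E_\xi\tilde\bh_\nu\|^2\le C\sum_i(S_{ii}-1)^2$, and the sum tends to $2\psi_p$. This proves (a).

Now apply $\Pi$ to $\bar H$ as well. Every fixed product of $B$, $\Sigma$, $\bar H/\sqrt n$, coordinate projectors and their transposes is then bounded in operator norm and $Cd^{-1/2}$-Lipschitz in Frobenius norm. By (F3), its entries are w.h.p.\ all within $\epsilon$ of their means. Permuting the rows of $W$ shows that $\E Q=m_QI+\kappa'(\one\one^\top-I)$, and $\|\E Q\|\le C$ forces $\kappa'=O(1/p)$. This proves (b). The matrix in (c) is $C$-Lipschitz and its entries have equal means, so (F3) gives (c).

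The upper bound in (d) follows from (a) and (F2). For the lower bound, project $\bh_\nu$ onto the third Wiener chaos of $\xi$. This gives
\[
\Cov_\xi\bh_\nu\succeq\big(\kappa_{i\nu}\kappa_{j\nu}\,S_{ij}^3/(S_{ii}S_{jj})^{3/2}\big)_{ij},\qquad
\kappa_{i\nu}=\E_{Z_1}\big[\sigma(G_{i\nu}+\sqrt{\Delta S_{ii}}\,Z_1)\mathsf H_3(Z_1)\big].
\]
Since $p\epsilon^3\to0$, Gershgorin's theorem bounds the matrix of cubed correlations below by $I/2$. Hence $U\succeq\frac12\diag(\frac1n\sum_\nu\kappa_{i\nu}^2)$. Given $W$, the $\kappa_{i\nu}^2$ are bounded and i.i.d.\ in $\nu$. By (b), their means converge uniformly in $i$ to $\Delta^3\E\bar\sigma'''(u)^2/6$. This is positive because $\sigma$ is not a polynomial of degree at most two. Hoeffding's inequality and a union bound give the lower bound. The same argument gives $\max_i|D_{ii}-\mu|\to0$.
\end{proof}

Every subsequence has a further subsequence along which the deterministic numbers in (b) converge, for all monomials $Q$ and all $k$. We work along such a subsequence. Step 4 below shows that the limits we need do not depend on it.

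\subsection{Removing One Sample}\label{app:cavity}

Let $\cF$ be generated by $W,\bx_2,\dots,\bx_n$, and put $M_-=\mu Sq(U_-)$. We have
\[
U_0^k=U_-^k+\tfrac1n\sum_{j<k}U_-^j\bar\bh_1\bar\bh_1^\top U_0^{k-1-j}.
\]
By Lemma~\ref{lem:apriori}(b), $U_0^k\bar\bh_1$ is therefore a combination of the vectors $U_-^j\bar\bh_1$ whose coefficients converge to constants. It follows that
\begin{equation}\label{eq:loo}
M-M_-=\tfrac1n\sum_{j,l}\kappa_{jl}\,SU_-^j\bar\bh_1\bar\bh_1^\top U_-^l,\qquad \|M-M_-\|_F\le C,\qquad M\bar\bh_1\approx\bar M\bar\bh_1
\end{equation}
w.h.p., where the sum is finite, the $\kappa_{jl}$ are bounded, and $\bar M$ is a fixed polynomial in $S,U_-$. The matrices $N_1=\bar M-m_{\bar M}I$ and $N_2=M_--m_{M_-}I$ are $\cF$-measurable, with bounded norms and entries $O(\epsilon)$.

Let $\xi^\dagger$ be an independent copy of $\xi$, and mark by $\dagger$ any quantity computed from it. For the first sample define
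\[
\zeta^1=N_1\bar\bh,\quad\zeta^2=N_2\tilde\bh,\quad\zeta^3=N_2\tilde\bh^\dagger,\qquad
\omega_i=(\bu_i,\be_i,\be_i^\dagger),\quad\Theta_i=(\omega_i,\zeta_i^1,\zeta_i^2,\zeta_i^3)\in\R^6 .
\]
Let $m_1=\lim m_{\bar M}$ and $m_2=\lim m_{M_-}$. By \eqref{eq:loo} and $\|\E_\xi\tilde\bh\tilde\bh^\top\|\le C$, we have, in mean square over the noise,
\begin{equation}\label{eq:cav}
\bar\by\approx m_1\bar\bh+\zeta^1,\qquad\tilde\by\approx m_2\tilde\bh+\zeta^2,\qquad\tilde\by^\dagger\approx m_2\tilde\bh^\dagger+\zeta^3 .
\end{equation}
We call the right sides the \emph{cavity versions}. Their $i$th coordinates are smooth functions of $\Theta_i$.

In the next two lemmas we condition on $\cF$. We work on the event that $\|B\|,\|U_-\|\le C$ and that the entry bounds of Lemma~\ref{lem:apriori}(b) hold for the finitely many polynomials that occur. The remaining randomness is the standard Gaussian vector $z$ formed by the first column of $Z$, $\xi$ and $\xi^\dagger$.

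The three linear fields are $\omega^k=A_kz$, where $A_kA_k^\top\in\{\alpha^2S_\Sigma,\Delta S\}$ and $A_kA_l^\top=0$ for $k\ne l$. Each $\zeta$ has the form $N\phi(\omega)$ with $\phi$ smooth and $N\in\{N_1,N_2\}$. Its Jacobian and Hessians are
\begin{equation}\label{eq:jac}
J=\sum_kN\diag(\partial_k\phi(\omega))A_k,\qquad
\nabla^2\zeta_i=\sum_{k,l}A_k^\top\diag_j\big(N_{ij}\,\partial_k\partial_l\phi(\omega_j)\big)A_l .
\end{equation}
Thus the Jacobians $J^1,\dots,J^6$ of the six fields have bounded norms, and $\|\nabla^2\Theta_i^a\|\le C\epsilon$.

\begin{lemma}[Decorrelation]\label{lem:decor}
Call a smooth $\phi:\R^6\to\R$ \emph{gradient-centered} if $\sum_i\|\E\nabla\phi(\Theta_i)\|^2=o(p)$. If $\phi_1,\phi_2$ are gradient-centered, then $\Cov(\phi_1(\Theta),z)\approx0$, and the off-diagonal part of $\Cov(\phi_1(\Theta),\phi_2(\Theta))$ is $\approx0$.
\end{lemma}

\begin{proof}
Let $\ell,\ell'\in\R^p$ be $C$-Lipschitz functions of a Gaussian vector, with bounded entries. By (F2), $\|\Cov(\ell,\ell')\|_F\le C\sqrt p$. So for any fixed matrix $A$ with entries $O(\epsilon)$,
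\begin{equation}\label{eq:factor}
\big\|\E[\diag(\ell)A\diag(\ell')]-\diag(\E\ell)A\diag(\E\ell')\big\|_F\le C\epsilon\sqrt p .
\end{equation}
Integration by parts gives $\Cov(\phi_1(\Theta),z)=\sum_a\E[\diag(\partial_a\phi_1(\Theta))J^a]$. The first claim follows from \eqref{eq:jac}, from \eqref{eq:factor} with $A=N$, and from gradient-centering.

\emph{A fourth-moment bound.} Call $\Gamma=J^a(z)J^b(z_\rho)^\top$ a gradient Gram matrix. We claim that, uniformly in $\rho\in[0,1]$,
\begin{equation}\label{eq:four}
\sum_{i\ne j}\E\,\Gamma_{ij}^4=o(p).
\end{equation}
By the Hessian bound, $\Gamma_{ij}$ is $C\epsilon$-Lipschitz. Its fluctuations therefore contribute $O(p^2\epsilon^4)=o(p)$.

For the mean, note that $\Gamma$ is a sum of terms $L\diag(\ell)A_kA_k^\top\diag(\ell')L'^\top$ with $L,L'\in\{I,N_1,N_2\}$. Here $\ell_i$ and $\ell_i'$ are fixed bounded Lipschitz functions of $\omega_i(z)$ and $\omega_i(z_\rho)$. The variances of $\omega_i$ are within $O(\epsilon)$ of $(\alpha^2,\Delta,\Delta)$. So each of $\E\ell_i$, $\E\ell_i'$, $\E\ell_i\ell_i'$ is independent of $i$ up to $O(\epsilon)$. Applying \eqref{eq:factor} to the off-diagonal part of $A_kA_k^\top$ gives $\E\Gamma=Q+E$. Here $Q$ is a polynomial in $S,S_\Sigma,U_-$ with bounded degree and coefficients, and $\|E\|_F\le C\epsilon\sqrt p$. The entries of $E$ are bounded and the off-diagonal entries of $Q$ are $O(\epsilon)$. Hence
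\[
\sum_{i\ne j}(\E\Gamma_{ij})^4\le C\epsilon^2\|Q\|_F^2+C\|E\|_F^2=o(p),
\]
which proves \eqref{eq:four}.

\emph{The second claim.} By (F1), $\Cov(\phi_1(\Theta_i),\phi_2(\Theta_j))$ is a sum over $a,b$ and an integral over $\rho$ of $\E[\ell_i\Gamma_{ij}\ell'_j]$, where now $\ell_i=\partial_a\phi_1(\Theta_i(z))$ and $\ell_j'=\partial_b\phi_2(\Theta_j(z_\rho))$. Since $\|\Gamma\|\le C$, gradient-centering lets us subtract the means of $\ell$ and $\ell'$ at Frobenius cost $o(\sqrt p)$. Assume this done.

Apply (F1) again, in $z$ with $z'$ fixed, to the covariance of $\Gamma_{ij}\ell_j'$ and $\ell_i$. Then $\E[\ell_i\Gamma_{ij}\ell'_j]$ is an average of $\E[\upsilon_i\cdot\nabla_z(\Gamma_{ij}\ell_j')]$, where $\upsilon_i=\nabla\ell_i(\tilde z)$ at a second interpolated point $\tilde z$. The vector $\upsilon_i$ is a combination, with bounded coefficients, of the $i$th rows of the Jacobians at $\tilde z$. The product rule gives three terms:
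\[
\ell_j'\,\upsilon_i^\top\nabla^2\Theta_i^a(z)\,\nabla\Theta_j^b(z_\rho),\qquad
\Gamma_{ij}\,\upsilon_i\cdot\nabla_z\ell_j',\qquad
\rho\,\ell_j'\,\upsilon_i^\top\nabla^2\Theta_j^b(z_\rho)\,\nabla\Theta_i^a(z).
\]
For each one we show that the squared expectations sum to $o(p)$ over $i\ne j$.

In the first term, the sum of squares over $j$ is at most $C\|J^b\|^2\|\nabla^2\Theta_i^a\upsilon_i\|^2\le C\epsilon^2$. The second term is bounded by a finite sum of products of two $(i,j)$ entries of gradient Gram matrices, so \eqref{eq:four} applies.

The third term vanishes unless $\Theta^b=N\phi(\omega)$. In that case, by \eqref{eq:jac}, it equals $\rho\,\ell_j'(N\Xi)_{ji}$, where
\[
\Xi_{mi}=\sum_{k,l}\partial_k\partial_l\phi(\omega_m(z_\rho))\,(A_k\upsilon_i)_m\,(A_l\nabla\Theta_i^a(z))_m .
\]
By \eqref{eq:four}, the off-diagonal part of $\Xi$ has expected squared Frobenius norm $o(p)$. Since $\|N\|\le C$, its contribution is negligible. The diagonal part contributes $\rho N_{ji}\E[\Xi_{ii}\ell_j']$. As $\Xi_{ii}$ is bounded and $\ell'$ is centered and Lipschitz, (F2) gives $\sum_j(\E[\Xi_{ii}\ell_j'])^2\le C$. The squares of these contributions therefore sum to $O(p\epsilon^2)$.
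\end{proof}

\begin{lemma}[Gaussian limit]\label{lem:clt}
There is a centered Gaussian vector $\Theta_\infty=(u,e,e^\dagger,\zeta^1,\zeta^2,\zeta^3)$ such that $\sum_i(\E\phi(\Theta_i)-\E\phi(\Theta_\infty))^2=o(p)$ for every continuous $\phi$ of at most quadratic growth. The pairs $(u,\zeta^1)$, $(e,\zeta^2)$, $(e^\dagger,\zeta^3)$ are independent, and the last two have the same law.
\end{lemma}

\begin{proof}
The functions $\bar\chi,\tilde\chi,\tilde\chi^\dagger$ depend only on $\omega_i$, whose law converges uniformly in $i$. By the choice of $\mu$ they are gradient-centered. Lemma~\ref{lem:decor} gives
\[
\Cov(\bu,\be,\be^\dagger,\bar\bchi,\tilde\bchi,\tilde\bchi^\dagger)\approx\diag(\alpha^2S_\Sigma,\Delta S,\Delta S,v^2I,s^2I,s^2I).
\]
The six fields are images of this vector under polynomials in $S,U_-$. By Lemma~\ref{lem:apriori}(b), $\Cov\Theta_i$ therefore converges to a deterministic matrix with the stated structure, uniformly outside a set of $o(p)$ indices. The entries of $\E\bar\bh$ and $\E\tilde\bh$ are $O(\epsilon)$, so $\sum_i\|\E\Theta_i\|^2=O(d^{1/5})$.

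Let $\Psi$ be a fixed linear combination of the coordinates of $\Theta_i-\E\Theta_i$, with characteristic function $\hat\Psi$. The product $\nabla\Psi(z)\cdot\nabla\Psi(z_\rho)$ is $C\epsilon$-Lipschitz, so (F1) and (F2) give
\[
\hat\Psi'(x)=-x\Var(\Psi)\hat\Psi(x)+O(|x|\epsilon).
\]
Hence $\Theta_i\to\Theta_\infty$ in law, uniformly outside a set of $o(p)$ indices. Quadratic growth is allowed because $\Theta_i-\E\Theta_i$ is uniformly sub-Gaussian. The exceptional indices contribute at most $o(p)+C\sum_i\|\E\Theta_i\|^4=o(p)$.
\end{proof}

Regress $\zeta^1$ on $u$ and $\zeta^2$ on $e$. The cavity versions \eqref{eq:cav}, evaluated at $\Theta_\infty$, then have the form \eqref{eq:scalar} for some constants $a_j,b_j$. We use these constants in \eqref{eq:proj} for now, and identify them with \eqref{eq:ab} in Step 4.

We also obtain, for uniform $i,\nu$ and Gaussian $\xi,\xi^\dagger$,
\begin{equation}\label{eq:emp}
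\mathrm{Law}(\bu_i,\be_i,\be_i^\dagger,\bar\by_i,\tilde\by_i,\tilde\by_i^\dagger\mid W,X)\to\mathrm{Law}(u,e,e^\dagger,\bar y,\tilde y,\tilde y^\dagger)\quad\text{in $W_2$, in probability.}
\end{equation}
To see this, take a Lipschitz test function or the squared norm, and average it over $i,\xi,\xi^\dagger$ at $\nu=1$. Passing to cavity versions changes this average by $o(1)$ in probability. Given $\cF$, the new average has the required limiting mean by Lemma~\ref{lem:clt}, and variance $O(1/p)$ by (F2). Now average over $\nu$ using (F4).

\subsection{Proof of Lemma~\ref{lem:scalar} and Theorem~\ref{thm:main}}\label{app:main}

In Steps 1--4 we keep the teacher \eqref{eq:poly} and fix $\eta\ne0$, so that $F_\eta$ and $r$ are smooth.

\paragraph{Step 1: the residual is white.}
Define the smooth function
\[
\bar r(u,\bar y)=\E_{e,Z_2}\,r\big(u,e,\bar y+b_1e+b_2\tilde\chi(u,e)+b_3Z_2\big),
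\]
and put $\br=r(\bu,\be,\by)$, $\bar\br=\bar r(\bu,\bar\by)$. Through \eqref{eq:cav}, view $r,r^\dagger,\bar r$ as functions of $\Theta$. At $\Theta_\infty$, their derivatives in the $\zeta$ variables have mean zero, by the choice of $c$. They are also orthogonal to $u,e,e^\dagger$, so Stein's lemma shows that their other derivatives have mean zero too. By Lemma~\ref{lem:clt} they are gradient-centered.

Lemma~\ref{lem:decor} now controls the off-diagonal covariances, and Lemma~\ref{lem:clt} with \eqref{eq:proj} gives the diagonal ones. For the cavity versions at the first sample we get
\begin{align}
\E[(\bu,\bar\bchi,\bar\br)\mid\cF]\approx0,\qquad\Cov\big((\bu,\bar\bchi,\bar\br)\mid\cF\big)&\approx\bar{\mathcal C}:=\diag(\alpha^2S_\Sigma,v^2I,\bar\theta^2I),\label{eq:cbar}\\
\E\big[\Cov_\xi(\be,\tilde\bchi,\br)\mid\cF\big]&\approx\tilde{\mathcal C}:=\diag(\Delta S,s^2I,\tilde\theta^2I).\label{eq:ctilde}
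\end{align}
For \eqref{eq:ctilde} we used $\E\Cov_\xi Y=\Cov(Y,Y)-\Cov(Y,Y^\dagger)$, together with $\E[rr^\dagger]=\bar\theta^2$ and $\E[r\tilde\chi^\dagger]=0$.

\paragraph{Step 2: the noise part.}
Let $\cE_\nu=\Cov_\xi(\be,\tilde\bchi_\nu,\br_\nu)-\tilde{\mathcal C}$ and $\cE=\frac1n\sum_\nu\cE_\nu$. By (F2) these matrices have bounded norms w.h.p. We claim that $\cE\approx0$. Since $\|\cE\|_F^2=\frac1n\sum_\nu\Tr(\cE_\nu\cE)$, by (F4) it suffices to show $\frac1p\Tr(\cE_1\cE)\to0$.

Form $\cE_-$ from $\cE$ by dropping $\nu=1$ and replacing $M$ by $M_-$. It is $\cF$-measurable. By \eqref{eq:loo}, $\hE\|(M-M_-)\bh\|^2\le\|U\|\|M-M_-\|_F^2\le C$, so (F2) gives $\cE\approx\cE_-$. In the same way, $\cE_1\approx\cE_1^\circ$, where $\cE_1^\circ$ is the cavity version. Given $\cF$, the variable $\frac1p\Tr(\cE_1^\circ\cE_-)$ has mean $o(1)$ by \eqref{eq:ctilde}. By (F2), $\cE_1^\circ$ is $C$-Lipschitz in Frobenius norm as a function of the first column of $Z$, so the variance is $O(1/p)$. This proves the claim.

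Since $\bh=\bar\bh+\mu\be+\tilde\bchi$, the claim and Lemma~\ref{lem:apriori}(a) also give
\begin{equation}\label{eq:U}
U\approx U_0 .
\end{equation}

\paragraph{Step 3: the sample part.}
Apply Lemma~\ref{lem:apriori}(c) to $\bar r$ and to $\partial_{\bar y}\bar r$, and call the constants $\kappa$ and $\kappa'$. Each is within $O(d^{-1/2})$ of the average entry of its matrix. By \eqref{eq:emp}, both therefore tend to $0$. Let $Y\in\R^{3p\times n}$ have columns $Y_\nu=(\bu_\nu,\bar\bchi_\nu,\bar\br_\nu-\kappa\one)$, and put $\hat C=YY^\top/n$. The columns are exchangeable given $W$, and we claim three further properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*,nosep]
\item $\|\hat C\|\le C$ w.h.p.
\item $\frac1nY_1^\top AY_1-\frac1n\Tr(\bar{\mathcal C}A)\to0$ in probability, for $\cF$-measurable $A$ with $\|A\|\le C$ w.h.p.
\item $\|\hat C-\hat C_--\frac1nY_1Y_1^\top\|\to0$ in probability, for some $\cF$-measurable $\hat C_-$.
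\end{enumerate}
Property (P1) is Lemma~\ref{lem:apriori}(a),(c). For (P2), replace $Y_1$ by its cavity version, and use \eqref{eq:cbar} for the mean and (F2) for the variance.

For (P3), define $\hat C_-$ from columns $2,\dots,n$, with $M_-$ in place of $M$. Let $\bar H_-$ consist of those columns of $\bar H$. By \eqref{eq:loo}, $\Lambda=(M_--M)\bar H_-$ is a finite combination, with bounded coefficients, of matrices $\mathbf a\mathbf b^\top/\sqrt n$, where
\[
\mathbf a=SU_-^j\bar\bh_1,\qquad \mathbf b=\bar H_-^\top U_-^l\bar\bh_1/\sqrt n .
\]
Both vectors are images of $\bar\bh_1$ under bounded $\cF$-measurable matrices, and $\|\E[\bar\bh_1\mid\cF]\|\le C\epsilon\sqrt p$. So their norms are $O(\sqrt d)$, and by (F3) their entries are $O(d^{1/10})$ w.h.p.

By Taylor's formula, replacing $M$ by $M_-$ changes the $\bar r$ block of these columns by the entrywise product $(\partial_{\bar y}\bar r)\circ\Lambda$ plus a remainder. The remainder has Frobenius norm at most $C\max_{i,\nu}|\Lambda_{i\nu}|\,\|\Lambda\|_F=O(d^{1/5})$. For the main term, Lemma~\ref{lem:apriori}(c) gives
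\[
n^{-1/2}\big\|\diag(\mathbf a)\,(\partial_{\bar y}\bar r)\,\diag(\mathbf b)\big\|\le C|\kappa'|\sqrt d+Cd^{1/5}=o(\sqrt d).
\]
This proves (P3).

Now let $A_1,\dots,A_k$ be any $3p\times3p$ matrices that depend only on $W$ and have bounded norms w.h.p. Then $\frac1n\Tr(\hat CA_1\cdots\hat CA_k)$ is the average over $\nu$ of $\frac1nY_\nu^\top A_1\hat CA_2\cdots\hat CA_kY_\nu$. At $\nu=1$, substitute (P3), expand, and apply (P2) to each quadratic form. In the resulting normalized traces, $\hat C_-$ can be replaced by $\hat C$. By (F4),
\[
\tfrac1n\Tr(\hat CA_1\cdots\hat CA_k)=\sum_{\pi}\prod_{[i,j]\in\pi}\tfrac1n\Tr\big(\bar{\mathcal C}A_i\hat CA_{i+1}\cdots\hat CA_j\big)+o(1)
\]
in probability, where $\pi$ runs over the partitions of $\{1,\dots,k\}$ into intervals. Each trace on the right has fewer than $k$ factors $\hat C$.

The matrix $Y_*$ with blocks $G,v\Omega,\bar\theta\Omega'$ has i.i.d.\ $\mathcal N(0,\bar{\mathcal C})$ columns given $W$. It satisfies (P1)--(P3), and hence the same recursion. By induction on $k$, every polynomial in $S$, $S_\Sigma$ and the $p\times p$ blocks of $\hat C$ has the same limiting normalized trace for $Y$ as for $Y_*$.

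\paragraph{Step 4: assembling the parts.}
By \eqref{eq:emp}, the moments $\E[\bar yu]$, $\E[\bar y\bar\chi]$, $\E\bar y^2$ are the limiting normalized traces of
\[
M\bar HG^\top/n,\qquad M\bar H\bar\chi(G)^\top/n,\qquad M\bar H\bar H^\top M^\top/n .
\]
By \eqref{eq:emp} and Step 2, $\E[\tilde ye]$, $\E[\tilde y\tilde\chi]$, $\E\tilde y^2$ are those of $\mu\Delta MS$, $s^2M$, $MTM^\top$. Step 3 evaluates all six in the Gaussian model. So the constants $a_j,b_j$ are those of \eqref{eq:ab}, whichever subsequence was chosen.

Applying \eqref{eq:proj} entrywise gives the identity
\[
\mathbf F:=F_\eta(\bg,\by)=c_0\one+(c_1I+c\mu M)\bu+(c_2I+cM)\bar\bchi+(c_3I+c\mu M)\be+(c_4I+cM)\tilde\bchi+\br .
\]
Put $\bar L=[\,c_1I+c\mu M,\ c_2I+cM,\ I\,]$ and $\tilde L=[\,c_3I+c\mu M,\ c_4I+cM,\ I\,]$. Let $\bar F$ have columns $\E_\xi\mathbf F_\nu$, so that
\[
K=\tfrac1n\bar F\bar F^\top+\tfrac1n\sum_\nu\Cov_\xi\mathbf F_\nu .
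\]
By Step 2, the second term is $\approx\tilde L\tilde{\mathcal C}\tilde L^\top$. For the first term, \eqref{eq:emp} gives
\[
\tfrac1{pn}\sum_\nu\|\E_\xi\br_\nu-\bar\br_\nu\|^2\to\E[(r-\bar r)(r^\dagger-\bar r)]=0 .
\]
Together with $\|\E_\xi\tilde\bchi_\nu\|\le C$, this yields $\bar F/\sqrt n\approx(\bar LY+c_0\one\one^\top)/\sqrt n$.

Let $A\succeq0$, and let $E_1,E_2$ be Hilbert--Schmidt operators into $\R^p$. The resolvent identity and $\|(I+A+E_jE_j^*)^{-1}E_j\|\le1$ give
\begin{equation}\label{eq:res}
\|(I+A+E_1E_1^*)^{-1}-(I+A+E_2E_2^*)^{-1}\|_F\le2\|E_1-E_2\|_{\rm HS}.
\end{equation}
Removing $c_0\one\one^\top$ changes the resolvent by a bounded matrix of rank at most two. We conclude that
\[
(I+K)^{-1}\approx(I+K_0)^{-1},\qquad K_0=\bar L\hat C\bar L^\top+\tilde L\tilde{\mathcal C}\tilde L^\top .
\]
The matrices $U_0$ and $K_0$ are polynomials in $S$ and the blocks of $\hat C$, with bounded norms. They become $U_*$ and $K_*$ when $Y$ is replaced by $Y_*$. Step 3, \eqref{eq:U} and polynomial approximation now give the theorem for $\varphi(\lambda)=(1+\lambda)^{-1}$. Every admissible $\varphi$ is a uniform limit of polynomials in this function.

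\paragraph{Step 5: general teachers and step sizes.}
By Lemma~\ref{lem:apriori} and $s^2>0$, the spectra of $U,U_0,U_*$ lie w.h.p.\ in a fixed compact interval of $(0,\infty)$. Choose a polynomial $q$ within $\delta$ of $f$ on this interval. Let $\by$ be the true field \eqref{eq:y} and $\by^q$ the field \eqref{eq:poly}. By \eqref{eq:U} and Lemma~\ref{lem:apriori}(d),
\[
\tfrac1p\hE\|\by-\by^q\|^2\le\tfrac Cp\|SDf(U)-\mu Sq(U_0)\|_F^2\le C\delta^2+o(1)
\]
in probability, with $C$ independent of $q$. The constants \eqref{eq:ab} are continuous in $f$ for the uniform norm. So \eqref{eq:emp} and $\delta\to0$ prove Lemma~\ref{lem:scalar}.

Let the step sizes be $\eta_d\to\eta$. The function $F_\eta(g,y)$ is jointly continuous in its three arguments. Uniformly in $\eta$, it is $C$-Lipschitz in $y$ and bounded by $C|g-y|$. By \eqref{eq:emp}, every fixed $\eta'\neq0$ close enough to $\eta$ therefore satisfies
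\[
\tfrac1p\hE\|F_{\eta_d}(\bg,\by)-F_{\eta'}(\bg,\by^q)\|^2\le C\delta^2+o(1).
\]
Apply \eqref{eq:res}, viewing these vectors as operators from $L^2(\hE)$ to $\R^p$. It shows that $(I+K)^{-1}$ is w.h.p.\ within $C\delta\sqrt p$, in Frobenius norm, of the resolvent treated in Step 4 for $(q,\eta')$. By dominated convergence, $c,c_j,\bar\theta,\tilde\theta$ are continuous in $(a_j,b_j,\eta)$. So $K_*$ is continuous in $(f,\eta)$ in operator norm, uniformly in $d$ on an event of high probability. Letting $\delta\to0$ and $\eta'\to\eta$ proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:bulk}}\label{app:bulk}

(i) Since $PG=0$ and $PS=PM_*=0$,
\[
PK_*P=\beta P+\tfrac1nP(c_2v\Omega+\bar\theta\Omega')(c_2v\Omega+\bar\theta\Omega')^\top P .
\]
On $\ker S$ this is $\beta I$ plus $w^2$ times a Wishart matrix of size $p-d$ with $n$ samples, so it has the stated law. To pass to $K$, take $\varphi=\min(\cdot,L)$ with $L>\|K_*\|+1$ w.h.p. By Theorem~\ref{thm:main}, $K-\varphi(K)$ has rank $o(p)$. Since $\psi_p>1$, the nonzero spectrum of $S$ stays away from $0$, so $P$ is uniformly approximated by polynomials in $S$. Hence $P\varphi(K)P$ and $PK_*P$ have the same limiting moments.

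(ii) The matrix $A=K_*-\beta I-\frac1n\Phi\Phi^\top$ satisfies $PAP=0$, so its rank is at most $2d$. This gives the atom. If $\gamma>1$, the Wishart matrix has $n$ eigenvalues above $(\sqrt\gamma-1)^2-o(1)$, and Cauchy interlacing gives the second bound.

(iii) We first show that $a_3>0$. Suppose $a_3=0$. Then \eqref{eq:ab} gives $(M_*H_*-a_1G-a_2v\Omega)/\sqrt n\approx0$. Multiplying by $P$ shows $a_2=0$. The identity $U_*^{-1}H_*(I+H_*^\top T^{-1}H_*/n)=T^{-1}H_*$ then gives
\begin{equation}\label{eq:contr}
n^{-1/2}\big[\mu ST^{-1}H_*-a_1G(I+H_*^\top T^{-1}H_*/n)\big]\approx0 .
\end{equation}
The bracket depends on $P\Omega$ only through the term $-a_1v^2s^{-2}G\mathcal W$, where $\mathcal W=\Omega^\top P\Omega/n$. Given $W$, the matrix $P\Omega$ is independent of $X$ and $(I-P)\Omega$. Resample it and subtract the two versions of \eqref{eq:contr}. This gives $a_1G(\mathcal W-\mathcal W')/\sqrt n\approx0$, with $\mathcal W'$ an independent copy. But
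\[
\tfrac1{pn}\|G(\mathcal W-\mathcal W')\|_F^2\to2\alpha^2\gamma>0,
\]
so $a_1=0$. Now \eqref{eq:contr} contradicts $\lim\frac1{pn}\|ST^{-1}H_*\|_F^2\ge v^2\tau(S^2T^{-2})>0$. Thus $a_3>0$.

By \eqref{eq:proj},
\begin{equation}\label{eq:w}
w^2=\E\big(\E[F\mid u,Z_1]-c_0-c\bar y-c_1u\big)^2 .
\end{equation}
At $\eta=0$ we have $c=-\mu$, and the variable being squared is a function of $u$ minus $a_3Z_1(\bar\sigma'(u)-\mu)$. Hence $w^2\ge a_3^2\Var\bar\sigma'(u)>0$. Finally let $\eta\ne0$, with $\sigma$ bounded and $\sigma'>0$. Then $F$ is bounded and $c\ne0$. The term $ca_3Z_1$ is unbounded given $u$, so \eqref{eq:w} is again positive.\qed

\subsection{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

In this proof constants do not depend on $\psi_p$.

\emph{The teacher step.} We have $M_*=BA_*$, where $A_*=\mu B^\top U_*^{-1}$ minimizes
\[
\mathcal L(A)=\tfrac1n\|AH_*\|_F^2+\Delta\|\mu AB-I/\Delta\|_F^2+s^2\|A\|_F^2 .
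\]
For large $\psi_p$, the least singular value of the Gaussian matrix $[B,\ \Omega/\sqrt d]$ is w.h.p.\ at least $\sqrt{\psi_p}/2$. So there is a matrix $A_0$ with
\[
A_0B=I/(\mu\Delta),\qquad A_0\Omega=-\alpha X/(v\Delta),\qquad\|A_0\|_F^2\le Cd/\psi_p .
\]
The first two terms of $\mathcal L(A_0)$ vanish, so $\mathcal L(A_*)\le Cd/\psi_p$. By \eqref{eq:ab} and $\|B\|^2\le C\psi_p$,
\[
\E(y-e/\Delta)^2=\lim\tfrac1p\Big(\tfrac1n\|M_*H_*\|_F^2+\Delta\|\mu M_*B-B/\Delta\|_F^2+s^2\|M_*\|_F^2\Big)\le C/\psi_p .
\]
Hence $b_1\to1/\Delta$, and the other five constants in \eqref{eq:ab} tend to $0$.

\emph{The shares.} Taking traces in \eqref{eq:main} gives $\tau(P(K_*-\beta I))=(1-1/\psi_p)w^2$ and
\[
\tau(K_*)=\E(c_1u+c_2\bar\chi+c\bar y)^2+\E(c_3e+c_4\tilde\chi+c\tilde y)^2+\E r^2 .
\]
These quantities and $\beta$ are continuous in $(a_j,b_j)$. We may therefore evaluate their limits at $\bar y=0$, $\tilde y=e/\Delta$. There $\tau(K_*)=\Var F$, and $\tau(K_*)-\beta-w^2$ is the variance of the projection of $F$ onto $u$ and $e$.

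At this point $F=\sigma'(g)\,x$ with $x=u-\alpha^2e/\Delta$. The Gaussian variable $x$ is independent of $g$ and has variance $\alpha^2/\Delta$. So the projection is $\mu x$, and
\[
\tau(K_*)=\frac{\alpha^2}\Delta\sum_{k\ge1}k\hat\sigma_k^2,\qquad\tau(K_*-\beta I)=w^2+\frac{\mu^2\alpha^2}{\Delta}.
\]
Next, $\bar\sigma(u)=\sum_k\alpha^k\hat\sigma_k\mathsf H_k(u/\alpha)$. Integration by parts and the Hermite equation give
\[
\E[F\mid u]=u\bar\sigma'(u)-\alpha^2\bar\sigma''(u)=\sum_kk\,\alpha^k\hat\sigma_k\mathsf H_k(u/\alpha).
\]
By \eqref{eq:w}, $w^2=\sum_{k\ge2}k^2\alpha^{2k}\hat\sigma_k^2=\mathcal R(t)v^2\alpha^2/\Delta$. The limits of $\beta$ and $\mathrm{Share}(K)$ follow. For the teacher, $\tau(P(U_*-s^2I))=(1-1/\psi_p)v^2$ and $\tau(U_*-s^2I)=\mu^2+v^2$.

\emph{The teacher's eigenvectors.} Let $P'$ project onto the $p-d$ lowest eigenvectors of $U_*$. Up to $o(1)$, the corresponding eigenvalues are at most $\|PU_*P\|=\lambda_-:=s^2+v^2(1+\sqrt\gamma)^2$. Likewise $U_*\succeq\lambda_+(I-P)$ with $\lambda_+=\mu^2\Delta(\sqrt{\psi_p}-1)^2$. As $\psi_p\to\infty$, the ratio $\lambda_-/\lambda_+$ tends to $v^2/(\mu^2\Delta\psi_n)$. For large $\psi_n$ there is thus a spectral gap, and $P'$ is a continuous function of $U_*$. The two projectors have equal rank, so
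\[
\|P-P'\|^2=\|(I-P)P'\|^2\le\lambda_-/\lambda_++o(1).
\]
Replacing $P$ by $P'$ changes the two numerators by at most $(\lambda_-/\lambda_+)^{1/2}$ times $\tau(K_*)+\beta$ and $\tau(U_*)+s^2$, respectively. The limits of these two factors do not depend on $\psi_n$, so the changes vanish as $\psi_n\to\infty$.\qed

\end{document}
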